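\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\sg}{\sigma_{g,1}}
\newcommand{\SGD}{\texttt{BallSGD}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark.} }
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Bilevel Optimization under Unbounded Smoothness:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BO-REP algorithm of Hao, Gong and Liu (2024) solves stochastic bilevel problems with a strongly convex lower level and an upper level whose smoothness grows with the gradient norm. Their main theorem bounds the cost of finding an $\epsilon$-stationary point by $\tO(\epsilon^{-4})$ oracle calls. We give a short, self-contained proof for the same algorithm and parameters. It has four lemmas in place of fifteen, imports no concentration theorem, and improves the guarantee from $30\epsilon$ to $20\epsilon$. One perturbation inequality gives the smoothness and bias estimates, one exponential moment bound covers every lower-level update, and one scalar recursion controls the upper level. The printed theorem omits side conditions that its proof uses, and it is false without them; we state them. We also justify the separation of lower-level from upper-level randomness, under one further condition that holds for all small $\epsilon$ and for all small failure probabilities. This step uses the symmetry of mixed derivatives, which bounds the hypergradient bias independently of the hypergradient.
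\end{abstract}

\section{Introduction}

In a bilevel problem, the objective is evaluated at the solution of a second optimization problem. Meta-learning and hyperparameter tuning are standard examples \citep{franceschi2018}. We consider
\begin{equation}\label{eq:bp}
\min_{x\in\mathbb{R}^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\mathbb{R}^{d_y}}g(x,y),
\end{equation}
where $g$ is strongly convex in $y$ and $f$ may be nonconvex. Both are expectations, $f=\E_\zeta F(\cdot\,;\zeta)$ and $g=\E_\xi G(\cdot\,;\xi)$, and an algorithm sees only sampled gradients and Hessian-vector products.

Most analyses of \eqref{eq:bp} require a Lipschitz gradient for $f$. \citet{hao2024} allowed the local Lipschitz constant to grow linearly with the gradient norm, as \citet{zhang2020a} had done for single-level problems. They proposed BO-REP and gave an $\tO(\epsilon^{-4})$ bound on its oracle complexity.\footnote{$\tO$ hides logarithms of $1/\epsilon$ and of $1/\delta$, where $\delta$ is the failure probability.} \citet{gong2024a} later obtained this rate with a simpler algorithm. Their proof keeps the same chain of estimates and adds a tracking theorem for SGD under drift. Table~\ref{tab:comparison} compares these analyses with ours, and Appendix~\ref{app:related} discusses other work and credits the ideas we borrow.

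\begin{table}[t]
\centering\small
\caption{Proofs of the $\tO(\epsilon^{-4})$ bound under unbounded smoothness.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Analysis & Algorithm & Concentration tool & Lower-level bound proved for\\
\midrule
\citet{hao2024} & BO-REP & \citet{lan2012val} & each fixed sequence $(x_k)$\\
\citet{gong2024a} & SLIP & \citet{cutler2023} & each fixed sequence $(x_k)$\\
This paper & BO-REP & Markov's inequality & the actual iterates\\
\bottomrule
\end{tabular}
\end{table}

Two things make the original proof hard to check. It estimates several closely related quantities separately, each by a long expansion. It also takes expectations over the upper-level samples while assuming that the lower-level iterates are accurate, although that accuracy depends on the same samples. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem of \citet{hao2024}, with its side conditions made explicit, from four elementary lemmas. The proof unrolls no recursion and needs no separate descent lemma.
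\item We observe that their assumptions bound the mixed derivative of $f$ independently of $\|\nabla_xf\|$. An inaccurate lower-level iterate therefore has an integrable cost, and the upper-level analysis needs no conditioning on a good event.
\item We prove both readings of the guarantee: the expectation may be conditioned on the good event or on the lower-level samples. Section~\ref{sec:results} lists every difference from the printed statement.
\end{itemize}

\section{Preliminaries and Problem Setup}

Norms are Euclidean for vectors and spectral for matrices. We write $a_+=\max(a,0)$ and $u=(x,y)$. The closed ball with center $y$ and radius $r$ is $\cB(y,r)$, and $\Pi$ denotes projection. The assumptions are those of \citet{hao2024}, with $C$ standing for their $C_{g_{xy}}$.

\begin{assumption}\label{ass:smooth}
The function $f$ is continuously differentiable. Whenever $\|u-u'\|\le\bar r:=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$,
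\begin{align*}
\|\nabla_xf(u)-\nabla_xf(u')\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(u)\|)\,\|u-u'\|,\\
\|\nabla_yf(u)-\nabla_yf(u')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(u)\|)\,\|u-u'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{ass:fg}
The function $g$ is $L$-smooth, and $\mu$-strongly convex in $y$. The matrices $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are Lipschitz with constants $\tau$ and $\rho$. Moreover, $\|\nabla_x\nabla_yg(u)\|\le C$ for all $u$, and $\|\nabla_yf(x,y^*(x))\|\le M$ for all $x$.
\end{assumption}

\begin{assumption}\label{ass:noise}
All samples are independent and all estimators are unbiased. The mean squared errors of $\nabla_xF$ and $\nabla_yF$ are at most $\sigma_f^2$, and those of $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are at most $\sigma_{g,2}^2$. Finally, $\E\exp(\|\nabla_yG(u;\xi)-\nabla_yg(u)\|^2/\sg^2)\le e$ for all $u$.
\end{assumption}

Put $\kappa=C/\mu$, $\bar\kappa=\sqrt{1+\kappa^2}$, $\ell=L_{y,0}+L_{y,1}M$ and $\sigma^2=\sigma_f^2+2M^2\sigma_{g,2}^2/\mu^2$. The constants $K_0,K_1$ of \citet{hao2024} can be written as
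\[
K_0=\bar\kappa(A_h+A_q),\quad K_1=\bar\kappa L_{x,1},\quad\text{where}\quad
A_h=L_{x,0}+L_{x,1}\kappa M+\frac{\tau M}{\mu},\quad A_q=\kappa\Big(\ell+\frac{\rho M}{\mu}\Big).
\]
Define
\[
h(u,z)=\nabla_xf(u)-\nabla_x\nabla_yg(u)\,z,\qquad q(u,z)=\nabla_y^2g(u)\,z-\nabla_yf(u).
\]
Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ shows that $y^*$ is $\kappa$-Lipschitz and gives the usual hypergradient formula \citep{ghadimi2018}:
\begin{equation}\label{eq:hyper}
\nabla\Phi(x)=h(x,y^*(x),z^*(x)),\qquad\text{where $z^*(x)$ solves } q(x,y^*(x),z)=0.
\end{equation}
In particular, $\|z^*(x)\|\le M/\mu$. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|\le\epsilon$.

\section{Algorithm and Theoretical Analysis}

\subsection{Main Challenges and the Algorithm}

\textbf{Main Challenges.} The first inequality in Assumption~\ref{ass:smooth} bounds the effect of a lower-level error $d$ by a term of size $L_{x,1}d\,\|\nabla\Phi(x)\|$. Descent absorbs this term while $d$ is small, but not after a failed lower-level update. For that case we use the second inequality. It controls how $\nabla_yf$ varies with $x$, hence how $\nabla_xf$ varies with $y$, and it does not involve $\nabla_xf$.

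\medskip\noindent\textbf{The Algorithm.} Both lower-level routines of BO-REP consist of calls to one procedure. The call $\SGD(x,y,r,\alpha,T)$ starts at $y^0=y$, draws fresh samples $\tilde\xi^t$, computes
\[
y^{t+1}=\Pi_{\cB(y,r)}\big(y^t-\alpha\nabla_yG(x,y^t;\tilde\xi^t)\big),\qquad 0\le t<T,
\]
and returns $\frac1T\sum_{t=1}^Ty^t$. Algorithm~\ref{alg} is BO-REP in this notation.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{BO-REP} \citep{hao2024}}\label{alg}
\KwIn{$x_0$, $y_0'$, $z_0$, and $m_0=0$}
$y_0\leftarrow y_0'$\;
\lFor{$s=0,\dots,k^\dagger-1$}{$y_0\leftarrow\SGD(x_0,y_0,r_s,\alpha_s,T_s)$}
\For{$k=0,\dots,K-1$}{
$y_{k+1}=\SGD(x_k,y_k,R,\gamma,N)$ if $k\in\{I,2I,\dots\}$, and $y_{k+1}=y_k$ otherwise\;
$z_{k+1}=z_k-\nu\,[\nabla_y^2G(x_k,y_k;\xi_k)z_k-\nabla_yF(x_k,y_k;\zeta_k)]$\;
$m_{k+1}=\beta m_k+(1-\beta)[\nabla_xF(x_k,y_k;\zeta_k)-\nabla_x\nabla_yG(x_k,y_k;\xi_k)z_k]$\;
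$x_{k+1}=x_k-\eta\,m_{k+1}/\|m_{k+1}\|$, with no move if $m_{k+1}=0$\;
}
\end{algorithm}

\subsection{Main Results}\label{sec:results}

Let $\Delta=\Phi(x_0)-\inf\Phi<\infty$, $\Delta_z=\|z_0-z^*(x_0)\|^2$ and $V_0\ge g(x_0,y_0')-g(x_0,y^*(x_0))$. We take $C,\sigma_f,\sg,K_0,\Delta,V_0$ positive and read $a/0$ as $\infty$. The parameters below are those of \citet{hao2024}, with counts rounded up. The main loop uses
\begin{equation}\label{eq:par1}
\begin{gathered}
\theta:=1-\beta=\min\Big\{\frac{\epsilon^2}{\sigma^2},\frac{\epsilon^2}{32\kappa^2\sigma^2},\frac{C^2}{8\sigma_{g,2}^2},\frac{\mu^2}{16\sigma_{g,2}^2},\frac14\Big\},\quad
\nu=\frac\theta\mu,\quad R=\frac{\epsilon}{4K_0},\quad I=\Big\lceil\frac{\sg^2K_0^2}{\mu^2\epsilon^2}\Big\rceil,\\
\eta=\min\Big\{\frac\theta8\min\Big(\frac1{K_1},\frac\epsilon{K_0},\frac{\Delta}{\|\nabla\Phi(x_0)\|},\frac{\epsilon\Delta}{C^2\Delta_z}\Big),\ \frac{\bar r}{\bar\kappa},\ \frac{R}{2\kappa I}\Big\},\qquad
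K=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil.
\end{gathered}
\end{equation}
For $n\ge1$ let $\lambda(n)=\max\{\sqrt{3\ln(2n/\delta)},\,\ln(2n/\delta)\}$. The initialization has $k^\dagger=\lceil\log_2(8V_0/(\mu R^2))\rceil_+$ epochs. With $\lambda_0=\lambda(k^\dagger)$, they use
\begin{equation}\label{eq:par2}
r_s^2=\frac{2V_0}{\mu2^s},\qquad
T_s=\Big\lceil\max\Big\{\frac{16L}\mu,\frac{1024\lambda_0^2\sg^2}{\mu^2r_s^2}\Big\}\Big\rceil,\qquad
\alpha_s=\min\Big\{\frac1{2L},\frac{r_s}{2\sg\sqrt{T_s}}\Big\}.
\end{equation}
Periodic updates occur only if $K>I$. With $\lambda_1=\lambda(K/I)$ and $\Lambda=\lambda_1+\sqrt{\lambda_1+1}$, they use
\begin{equation}\label{eq:par3}
\gamma=\frac{\mu R^2}{32\sg^2\Lambda\sqrt{\lambda_1+1}},\qquad N=\Big\lceil\frac{256\Lambda^2\sg^2}{\mu^2R^2}\Big\rceil.
\end{equation}
Let $\tF$ be the $\sigma$-algebra generated by the samples of all $\SGD$ calls, and put
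\[
X=\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|,\qquad \cE=\{\|y_k-y^*(x_k)\|\le R\text{ for all }k<K\}.
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold, let $\delta\in(0,1)$ and $0<\epsilon\le K_0/K_1$, and suppose that the parameters \eqref{eq:par1}--\eqref{eq:par3} satisfy
\begin{equation}\label{eq:side}
\nu\le\frac2{L+\mu},\qquad\gamma\le\frac1{2L},\qquad R\le\bar r.
\end{equation}
Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Pr(\cE)\ge1-\delta$ and $\E[X\mid\cE]\le20\epsilon$.
\item If $K\le I$ or $\delta I\le\kappa K$, then $\E[X\mid\tF]\le20\epsilon$ with probability at least $1-\delta$.
\item The total number of oracle calls is $\tO(\Delta/(\eta\epsilon))=\tO(\epsilon^{-4})$.
\end{enumerate}
\end{theorem}

\rem This is Theorem~1 of \citet{hao2024}, with $20$ in place of $30$ and without their second upper bound on $\epsilon$. There are two other differences.

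First, their proof uses all three inequalities in \eqref{eq:side} without listing them, and it uses the variance bound of $\nabla_xF$ also for $\nabla_yF$. We have therefore stated \eqref{eq:side} and a common bound $\sigma_f$. The inequalities hold for all small $\epsilon$. Appendix~\ref{app:side} shows that \eqref{eq:side} cannot simply be dropped.

Second, their statement has the form (b), whereas their proof works under the event $\cE$, as in (a). They identify the two by treating $\cE$ as $\tF$-measurable. This is valid for a fixed sequence $(x_k)$, but the actual sequence depends on $(\xi_k,\zeta_k)$. We prove (a) with no further hypothesis. The extra condition in (b) is automatic if $\delta\le\kappa$, and so whenever $C\ge\mu$. It is also automatic if $\epsilon^2\le32\kappa^2K_0\Delta$, because $K/I\ge32\kappa K_0\Delta/\epsilon^2$. In any remaining case, the conclusion of (b) holds once $\delta$ is replaced by $\min(\delta,\kappa)$ in $\lambda(\cdot)$, which changes only logarithms. We do not know whether this replacement is necessary.

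\subsection{Sketch of the Proof}\label{sec:sketch}

We state the four lemmas here, under the hypotheses of Theorem~\ref{thm}. Appendices~\ref{app:lemmas} and~\ref{app:thm} contain the complete proofs. For $d=\|y-y^*(x)\|$, define
\[
\psi(x,y)=\sqrt{\tfrac2\mu\big(g(x,y)-g(x,y^*(x))\big)},\qquad
w(x,y)=\max(1,\kappa^{-1})\Big(\frac dR-1\Big)_+e^{L_{y,1}d}.
\]
Strong convexity gives $d\le\psi(x,y)\le\|\nabla_yg(x,y)\|/\mu$. The function $w$ is the cost of a lower-level error beyond $R$. We write $w_k=w(x_k,y_k)$, so that $w_k=0$ on $\cE$.

\begin{lemma}[Perturbation]\label{lem:pert}
Fix $x$, and let $z^*=z^*(x)$ and $\Gamma=\|\nabla\Phi(x)\|$.
\begin{enumerate}[label=(\roman*)]
\item If $\|x'-x\|\le\eta$, then $C\|z^*(x')-z^*\|\le\theta\epsilon/8$ and $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le\theta(\epsilon+\Gamma)/8$.
\item For every $y$,
\[
\kappa\|q(x,y,z^*)\|\le\frac\epsilon4\big(1+w(x,y)\big),\qquad
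\|h(x,y,z^*)-\nabla\Phi(x)\|\le\frac\Gamma4+\frac\epsilon4\big(1+w(x,y)\big).
\]
\end{enumerate}
\end{lemma}

\rem Both parts come from freezing $z=z^*$ and moving $u$. In (ii), $w$ does not multiply $\Gamma$, so we can take expectations even though the two are dependent.

\begin{lemma}[One Lower-level Call]\label{lem:call}
Fix $x$, $y$, $r>0$ and $\lambda\ge1$. Suppose that
\begin{equation}\label{eq:call}
\alpha\le\min\Big\{\frac1{2L},\frac{\mu r^2}{32\sg^2}\Big\},\qquad
T\ge\max\Big\{\frac8{\mu\alpha},\frac{256\lambda^2\sg^2}{\mu^2r^2}\Big\}.
\end{equation}
Then $y^+=\SGD(x,y,r,\alpha,T)$ satisfies
\[
\psi(x,y^+)^2\le\big(\psi(x,y)-r\big)_+^2+\frac{r^2}4(1+S)
\]
for a random variable $S\ge0$ with $\Pr(S>0)\le e^{-2\lambda^2}$ and $\E e^S\le1+e^{-2\lambda^2}$.
\end{lemma}

\rem The ball need not contain $y^*(x)$. The lemma thus applies conditionally on any past, including one in which earlier calls failed.

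\begin{lemma}[Lower-level Error]\label{lem:lower}
We have $\Pr(\cE)\ge1-\delta/32$. Under the condition in Theorem~\ref{thm}(b), there is also an event $\cE_0\in\tF$ with $\Pr(\cE_0)\ge1-\delta/64$ and $\E[\mathbf 1_{\cE_0}\max_{k<K}w_k^2]\le\delta/16$.
\end{lemma}

\begin{lemma}[Upper-level Descent]\label{lem:upper}
Run the updates of $z$, $m$ and $x$ with any random sequence $(y_k)$ such that $(\xi_k,\zeta_k)$ is independent of $(y_0,\dots,y_k,\xi_0,\zeta_0,\dots,\xi_{k-1},\zeta_{k-1})$ for each $k$. If $\E w_k^2\le1/4$ for all $k<K$, then $\E X\le19\epsilon$.
\end{lemma}

\rem Parts (a) and (b) of the theorem are two applications of Lemma~\ref{lem:upper}. Part (a) uses only $w_k=0$, so for (a) one may skip the last paragraph of the proofs of Lemmas~\ref{lem:pert} and~\ref{lem:lower}.

\section{Conclusion}

The $\tO(\epsilon^{-4})$ guarantee for BO-REP follows from a perturbation inequality, an exponential moment bound and a scalar recursion. The upper-level argument sees the lower-level method only through $\E w_k^2$, so it applies to any other method that keeps this quantity at most $1/4$.

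\appendix

\section{Related Work}\label{app:related}

\textbf{Bilevel Optimization.} \citet{ghadimi2018} gave nonasymptotic rates for smooth bilevel problems with a strongly convex lower level. \citet{dagreou2022} and \citet{chen2023} track $z^*(x)$ by stochastic gradient steps. Our recursion for $z_k$ follows the one in \citet{chen2023} and \citet{hao2024}.

\medskip\noindent\textbf{Unbounded Smoothness.} Relaxed smoothness and the exponential growth bound that it implies come from \citet{zhang2020a,zhang2020b}. The treatment of normalized momentum by splitting its error into noise and lag is due to \citet{cutkosky2020}, and \citet{jin2021} extended it to relaxed smoothness. From \citet{hao2024} we keep the plan of holding $y_k$ within $R$ of $y^*(x_k)$ and absorbing the resulting bias into the descent. Later papers treat single-loop, accelerated and Adam-type methods \citep{gong2024a,gong2024b,gong2025} and uniformly convex lower levels \citep{wu2026}. We know of no later proof for BO-REP itself, and we have not seen the symmetry of mixed derivatives used to bound the bias in this setting.

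\medskip\noindent\textbf{High-probability Bounds for SGD.} Epochs with shrinking balls appear in \citet{ghadimi2013} and \citet{hazan2014}. In Lemma~\ref{lem:call}, the one-step inequality is that of \citet{lan2012} with the strong convexity term retained, and the sub-Gaussian estimate is standard \citep{lan2012val}. Canceling the martingale variance against a negative quadratic term is in the spirit of \citet{harvey2019} and \citet{liu2023}. The progress made by minimizing over a ball is studied by \citet{carmon2020} and \citet{gruntkowska2025}. We prove the versions we need.

\section{Proof of Lemmas in Section~\ref{sec:sketch}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:pert}}

Let $u^*=(x,y^*(x))$. By \eqref{eq:hyper}, $\|z^*\|\le M/\mu$ and $\|\nabla_xf(u^*)\|\le\Gamma+\kappa M$. Assumptions~\ref{ass:smooth} and~\ref{ass:fg}, applied with base point $u^*$, show that whenever $\|u-u^*\|\le t\le\bar r$,
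\begin{equation}\label{eq:pert}
\|h(u,z^*)-\nabla\Phi(x)\|\le(A_h+L_{x,1}\Gamma)\,t,\qquad\kappa\|q(u,z^*)\|\le A_q\,t.
\end{equation}

(i) Take $u=(x',y^*(x'))$ and $t=\bar\kappa\eta\le\bar r$. Since $q(u,z^*)=\nabla_y^2g(u)(z^*-z^*(x'))$, we get $C\|z^*(x')-z^*\|\le A_qt\le K_0\eta$. Since $\nabla\Phi(x')=h(u,z^*(x'))$ and $h$ is $C$-Lipschitz in $z$,
\[
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(A_h+A_q+L_{x,1}\Gamma)\,t=(K_0+K_1\Gamma)\,\eta.
\]
Now use $K_0\eta\le\theta\epsilon/8$ and $K_1\eta\le\theta/8$.

(ii) Let $d=\|y-y^*(x)\|$. If $d\le R$, use \eqref{eq:pert} with $t=R$, noting that $K_0R=\epsilon/4$ and $L_{x,1}R\le K_1R\le1/4$.

If $d>R$, let $\hat y$ be the point of the segment $[y^*(x),y]$ at distance $R$ from $y^*(x)$. Put $\omega=L_{y,0}+L_{y,1}\|\nabla_yf\|$. Assumption~\ref{ass:smooth} gives $\omega(u')\le\omega(u)e^{L_{y,1}\|u'-u\|}$ for $\|u'-u\|\le\bar r$. Subdividing the segment, we find $\omega(x,\cdot)\le\ell e^{L_{y,1}d}$ on it, and then
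\[
\|\nabla_yf(x,y)-\nabla_yf(x,\hat y)\|\le\ell D,\qquad\text{where } D=(d-R)e^{L_{y,1}d}.
\]
The same bound holds for $\nabla_xf$. Indeed, consider
\[
\varphi(x')=f(x',y)-f(x',\hat y)=\int_0^1\big\langle\nabla_yf\big(x',\hat y+s(y-\hat y)\big),\,y-\hat y\big\rangle\,ds.
\]
The second inequality of Assumption~\ref{ass:smooth} gives $|\varphi(x')-\varphi(x)|\le\ell D\|x'-x\|$ for $\|x'-x\|\le\bar r$. Hence $\|\nabla_xf(x,y)-\nabla_xf(x,\hat y)\|=\|\nabla\varphi(x)\|\le\ell D$. Moving from $\hat y$ to $y$ therefore changes $h(x,\cdot,z^*)$ by at most $(\ell+\tau M/\mu)D$, and changes $\kappa q(x,\cdot,z^*)$ by at most $A_qD$. As $\ell+\tau M/\mu\le A_q/\kappa+A_h$, both changes are at most $\max(1,\kappa^{-1})K_0D=\epsilon\,w(x,y)/4$. Add this to the bounds at $\hat y$. \qed

\subsection{Proof of Lemma~\ref{lem:call}}

We omit the fixed argument $x$. Let $v$ minimize $g$ over $\cB(y,r)$. If $v\ne y^*(x)$, then $\|y-v\|=r$ and $\nabla g(v)$ is a positive multiple of $y-v$. Strong convexity then gives $g(y)\ge g(v)+r\|\nabla g(v)\|+\mu r^2/2$. Since $\|\nabla g(v)\|\ge\mu\psi(v)$, it follows that $\psi(y)^2\ge(\psi(v)+r)^2$. If $v=y^*(x)$, then $\psi(v)=0$. In both cases,
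\begin{equation}\label{eq:ball}
\psi(v)\le(\psi(y)-r)_+.
\end{equation}

Let $n_t=\nabla G(y^t;\tilde\xi^t)-\nabla g(y^t)$. Smoothness with strong convexity, the projection inequality, and Young's inequality give, in turn,
\begin{align*}
g(y^{t+1})-g(v)&\le\langle\nabla g(y^t),y^{t+1}-v\rangle+\tfrac L2\|y^{t+1}-y^t\|^2-\tfrac\mu2\|y^t-v\|^2,\\
\langle\nabla g(y^t)+n_t,y^{t+1}-v\rangle&\le\tfrac1{2\alpha}\big(\|y^t-v\|^2-\|y^{t+1}-v\|^2-\|y^{t+1}-y^t\|^2\big),\\
\langle n_t,y^t-y^{t+1}\rangle&\le\alpha\|n_t\|^2+\tfrac1{4\alpha}\|y^{t+1}-y^t\|^2.
\end{align*}
Add them, use $L\le1/(2\alpha)$, and average over $t$. By convexity of $g$,
\begin{equation}\label{eq:sgd}
g(y^+)-g(v)\le\frac{r^2}{2\alpha T}+\alpha\sg^2+\frac1T\sum_{t<T}(U_t+U_t'),
\end{equation}
where $U_t=\langle n_t,v-y^t\rangle-\frac\mu2\|v-y^t\|^2$ and $U_t'=\alpha(\|n_t\|^2-\sg^2)$.

Write $\E_t$ for expectation given the samples before step $t$. For $0\le b\le\sg^{-2}$ and every vector $a$,
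\[
\E_te^{b\|n_t\|^2}\le e^{b\sg^2},\qquad\E_te^{\langle a,n_t\rangle}\le e^{\sg^2\|a\|^2}.
\]
The first bound is Jensen's inequality. It implies the second: use $e^s\le s+e^{s^2}$ if $\sg\|a\|\le1$, and $2\langle a,n_t\rangle\le\sg^2\|a\|^2+\|n_t\|^2/\sg^2$ otherwise. Take $c=\mu/(2\sg^2)$, so that $c^2\sg^2=c\mu/2$ and $c\alpha\le\sg^{-2}$. Then $\E_te^{cU_t}\le1$ and $\E_te^{cU_t'}\le1$. By Cauchy--Schwarz and the tower property, $Z=\frac c2\sum_{t<T}(U_t+U_t')$ satisfies $\E e^Z\le1$.

Set $S=(Z-2\lambda^2)_+$. Markov's inequality gives $\Pr(S>0)\le e^{-2\lambda^2}$, and $e^S\le1+e^{Z-2\lambda^2}$ gives the bound on $\E e^S$. Multiplying \eqref{eq:sgd} by $2/\mu$ and using \eqref{eq:call},
\[
\psi(y^+)^2-\psi(v)^2\le\frac{r^2}{\mu\alpha T}+\frac{2\alpha\sg^2}\mu+\frac{8\sg^2Z}{\mu^2T}
\le r^2\Big(\frac18+\frac1{16}+\frac{2\lambda^2+S}{32\lambda^2}\Big)\le\frac{r^2}4(1+S).
\]
Combine this with \eqref{eq:ball}. \qed

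\subsection{Proof of Lemma~\ref{lem:lower}}

For $n\ge1$ we have $\lambda(n)\ge1$ and $e^{-2\lambda(n)^2}\le(\delta/(2n))^6$. The epochs satisfy \eqref{eq:call} with $\lambda=\lambda_0$, because \eqref{eq:par2} gives $\alpha_s\le\mu r_s^2/(64\lambda_0\sg^2)$ and $\mu\alpha_sT_s\ge\min(8,16\lambda_0)$. The periodic calls satisfy it with $\lambda=\lambda_1$, by \eqref{eq:par3}, \eqref{eq:side} and $\mu\gamma N\ge8\Lambda/\sqrt{\lambda_1+1}\ge8$. We apply Lemma~\ref{lem:call} to each call, conditionally on everything before it.

Let $\cE_0\in\tF$ be the event that $S=0$ in every epoch. Then $\Pr(\cE_0)\ge1-\delta/64$ by a union bound. Initially $\psi(x_0,y_0')\le r_0$, and on $\cE_0$ epoch $s$ improves $\psi\le r_s$ to $\psi\le r_s/2\le r_{s+1}$. Hence $\psi(x_0,y_0)\le r_{k^\dagger}\le R/2$ on $\cE_0$.

The function $\psi$ is $\kappa$-Lipschitz in $x$, since
\[
\|\nabla_x\psi^2(x,y)\|=\tfrac2\mu\|\nabla_xg(x,y)-\nabla_xg(x,y^*(x))\|\le2\kappa\|y-y^*(x)\|\le2\kappa\psi(x,y).
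\]
So $I$ steps in $x$ change $\psi$ by at most $\kappa I\eta\le R/2$. Let $y^{(j)}$ and $S_j$ be the output and the variable $S$ of the $j$-th periodic call. Put $y^{(0)}=y_0$ and $\Sigma_j=S_1+\dots+S_j$. On $\cE_0$ we claim that
\begin{equation}\label{eq:ind}
\psi(x_{jI},y^{(j)})^2\le\frac{R^2}4(1+\Sigma_j),\qquad
\psi(x_k,y^{(j)})\le R+\frac R2\sqrt{\Sigma_j}\quad\text{for }jI\le k\le(j+1)I.
\end{equation}
The first bound holds for $j=0$. It implies the second by the Lipschitz property, and the second implies the first for $j+1$ by Lemma~\ref{lem:call}. This proves \eqref{eq:ind}. Thus, if $\Sigma$ is the sum of all the $S_j$, then on $\cE_0$,
\begin{equation}\label{eq:dist}
\|y_k-y^*(x_k)\|\le R\,\big(1+\sqrt\Sigma/2\big)\qquad\text{for all }k<K.
\end{equation}
If $K\le I$, then $\Sigma=0$ and we are done. Otherwise let $J=K/I$ and $p=(\delta/(2J))^6$. There are at most $J$ periodic calls, so $\Pr(\Sigma>0)\le Jp\le\delta/64$. Therefore $\Pr(\cE)\ge1-\delta/32$.

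The tower property gives $\E e^\Sigma\le(1+p)^J\le1+2Jp$. The condition in (b) gives $\max(1,\kappa^{-1})\le J/\delta$, and $R\le\bar r$ gives $2L_{y,1}R\le\sqrt2$. By \eqref{eq:dist}, on $\cE_0$,
\[
\frac{\delta^2}{J^2}\max_{k<K}w_k^2\le\frac\Sigma4\,e^{\sqrt2+\sqrt{\Sigma/2}}\le2\Sigma e^{\Sigma/2}\le2(e^\Sigma-1),
\]
where we used $\sqrt{\Sigma/2}\le\frac14+\frac\Sigma2$ and $\Sigma\le2\sinh(\Sigma/2)$. Hence $\E[\mathbf 1_{\cE_0}\max_kw_k^2]\le4J^3p/\delta^2\le\delta/16$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Write $\avg a_k=\frac1K\sum_{k=0}^{K-1}\E a_k$. We use one fact three times. For nonnegative $a_k$, summing over $k$ shows that
\begin{equation}\label{eq:avg}
\E a_{k+1}\le\beta\,\E a_k+\theta\,\E c_k\ \ (k<K)\qquad\Longrightarrow\qquad
\max(\avg a_k,\ \avg a_{k+1})\le\frac{\E a_0}{\theta K}+\avg c_k.
\end{equation}
Let $\Gamma_k=\|\nabla\Phi(x_k)\|$, $z_k^*=z^*(x_k)$, $e_k=C(z_k-z_k^*)$ and $u_k=(x_k,y_k)$. The $\Gamma_k$ are bounded because $\|x_k-x_0\|\le K\eta$. The choice of $\eta$ and $K$ gives
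\[
\frac{\|e_0\|^2}{\theta K}\le\frac{\epsilon^2}{32},\qquad\frac{\Gamma_0}{\theta K}\le\frac\epsilon{32},\qquad\frac\Delta{\eta K}\le\frac\epsilon4.
\]
Write the updates as $m_{k+1}=\beta m_k+\theta(h(u_k,z_k)+n_k)$ and $z_{k+1}=z_k-\nu(q(u_k,z_k)+n_k')$. Let $\E_k$ be expectation given $y_0,\dots,y_k$ and the earlier samples $(\xi_i,\zeta_i)_{i<k}$. Under $\E_k$, both $n_k$ and $n_k'$ have mean zero and second moment at most $\sigma_f^2+\sigma_{g,2}^2\|z_k\|^2\le\sigma^2+2\sigma_{g,2}^2\|e_k\|^2/C^2$. By the choice of $\theta$,
\begin{equation}\label{eq:var}
\theta\,\E_k\|n_k\|^2\le\epsilon^2+\frac{\|e_k\|^2}4,\qquad
\theta\kappa^2\,\E_k\|n_k'\|^2\le\frac{\epsilon^2}{32}+\frac{\|e_k\|^2}8.
\end{equation}

\textbf{The linear system.} Since $C\nu=\theta\kappa$, we have $e_{k+1}=P_k-\theta Q_k$ with
\[
P_k=\big(\mathrm{Id}-\nu\nabla_y^2g(u_k)\big)e_k-\theta\kappa n_k',\qquad
Q_k=\kappa q(u_k,z_k^*)+\frac C\theta(z_{k+1}^*-z_k^*).
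\]
The matrix has norm at most $1-\nu\mu=\beta$ by \eqref{eq:side}. Lemma~\ref{lem:pert} gives $\|Q_k\|\le\frac{3\epsilon}8+\frac\epsilon4w_k$, so $\E\|Q_k\|^2\le\epsilon^2/4$. By convexity, $\|e_{k+1}\|^2\le\|P_k\|^2/\beta+\theta\|Q_k\|^2$. With \eqref{eq:var} and $\beta\ge3/4$, this yields
\[
\E\|e_{k+1}\|^2\le\beta\,\E\|e_k\|^2+\theta\Big(\frac{\epsilon^2}{24}+\frac{\E\|e_k\|^2}6+\frac{\epsilon^2}4\Big).
\]
In particular these moments are finite. By \eqref{eq:avg}, $\avg\|e_k\|^2\le\frac65(\frac1{32}+\frac7{24})\epsilon^2\le0.4\,\epsilon^2$. Hence $\avg\|e_k\|\le0.64\,\epsilon$.

\medskip\textbf{The momentum.} Define its noise part by $\bar n_0=0$ and $\bar n_{k+1}=\beta\bar n_k+\theta n_k$. By \eqref{eq:var},
\[
\E\|\bar n_{k+1}\|^2\le\beta\,\E\|\bar n_k\|^2+\theta\big(\epsilon^2+\E\|e_k\|^2/4\big).
\]
So \eqref{eq:avg} gives $\avg\|\bar n_{k+1}\|^2\le1.1\,\epsilon^2$, and $\avg\|\bar n_{k+1}\|\le1.05\,\epsilon$. We measure the remaining error along the whole step:
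\[
b_0=\Gamma_0,\qquad b_{k+1}=\max_{x\in[x_k,x_{k+1}]}\|m_{k+1}-\bar n_{k+1}-\nabla\Phi(x)\|.
\]
We have $m_{k+1}-\bar n_{k+1}=\beta(m_k-\bar n_k)+\theta h(u_k,z_k)$ and $\|h(u_k,z_k)-h(u_k,z_k^*)\|\le\|e_k\|$. Subtract $\nabla\Phi(x_k)$ and apply both parts of Lemma~\ref{lem:pert} to get
\[
b_{k+1}\le\beta b_k+\theta\Big(\|e_k\|+\frac{\Gamma_k}4+\frac\epsilon4(1+w_k)+\frac{\epsilon+\Gamma_k}8\Big).
\]
Since $\E w_k\le1/2$, \eqref{eq:avg} gives $\avg b_{k+1}\le(\frac1{32}+0.64+\frac12)\epsilon+\frac38\E X\le1.2\,\epsilon+\frac38\E X$.

\medskip\textbf{Descent.} On the segment $[x_k,x_{k+1}]$, the gradient of $\Phi$ is within $b_{k+1}+\|\bar n_{k+1}\|$ of $m_{k+1}$. By the mean value theorem,
\[
\frac{\Phi(x_{k+1})-\Phi(x_k)}\eta\le-\|m_{k+1}\|+b_{k+1}+\|\bar n_{k+1}\|\le-\Gamma_k+2\big(b_{k+1}+\|\bar n_{k+1}\|\big).
\]
Averaging gives $\E X\le\frac\epsilon4+2(1.2+1.05)\epsilon+\frac34\E X$, that is, $\E X\le19\epsilon$. \qed

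\section{Proof of Theorem~\ref{thm}}\label{app:thm}

(a) Consider a second run on the same samples, in which the updates of $z$ and $m$ use the projection of $y_k$ onto $\cB(y^*(x_k),R)$ in place of $y_k$. Let $X'$ be its average gradient norm. The function $w$ vanishes at the projected points, so $\E X'\le19\epsilon$ by Lemma~\ref{lem:upper}. By induction on $k$, the two runs agree on $\cE$. Lemma~\ref{lem:lower} gives $\Pr(\cE)\ge1-\delta/32$, and hence
\[
\E[X\mid\cE]\le\frac{\E X'}{\Pr(\cE)}\le\frac{32}{31}\cdot19\epsilon\le20\epsilon.
\]

(b) Let $W=\E[\max_{k<K}w_k^2\mid\tF]$. By Lemma~\ref{lem:lower} and Markov's inequality,
\[
\Pr(W>1/4)\le\Pr(\cE_0^c)+4\,\E[\mathbf 1_{\cE_0}W]\le\frac\delta{64}+\frac\delta4\le\delta.
\]
Fix values of all the lower-level samples for which $W\le1/4$. By independence, the law of the samples $(\xi_k,\zeta_k)$ is unchanged, and each $y_k$ is now a function of $(\xi_i,\zeta_i)_{i<k}$. Lemma~\ref{lem:upper} gives $\E[X\mid\tF]\le19\epsilon$.

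\medskip
(c) The updates of $z$ and $m$ make $4K$ oracle calls. The periodic updates make at most $KN/I\le K\lceil4096\Lambda^2\rceil=\tO(K)$. Since $r_{k^\dagger-1}>R/2$, we have $\sum_{s<k^\dagger}r_s^{-2}\le8/R^2$. The initialization therefore makes at most $k^\dagger(16L/\mu+1)+2^{17}\lambda_0^2I=\tO(\epsilon^{-2})$ calls. Finally, $\eta=\Theta(\epsilon^3)$, so $K=\Theta(\Delta/(\eta\epsilon))=\Theta(\epsilon^{-4})$. \qed

\section{The Side Conditions}\label{app:side}

This section is not needed for the proof. In \citet{hao2024}, the proof of the bound on $z_k$ (their Lemma~13) uses $\|\mathrm{Id}-\nu\nabla_y^2g\|\le1-\nu\mu$, which requires $\nu\le2/(L+\mu)$ in general. That proof also bounds the variance of $\nabla_yF$ by the constant assumed for $\nabla_xF$. Their Lemma~2 applies an SGD bound whose hypothesis is $\gamma\le1/(2L)$. Their Lemmas~4 and~13 apply Assumption~\ref{ass:smooth} to points up to distance $R$ apart, which requires $R\le\bar r$.

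Without \eqref{eq:side}, the theorem fails even for exact oracles. In dimension one, take $f(x,y)=x^2/2$ and $g(x,y)=48y^2-xy$. The assumptions hold with $L_{x,0}=M=C=\mu=\sigma_f=\sg=1$, $L=97$ and all other constants zero. The printed theorem allows $\epsilon=1$, and then $\theta=\nu=1/32$. The updates become
\[
z_{k+1}=-2z_k,\qquad m_{k+1}=\theta z_k\sum_{j=0}^k(-\beta/2)^j+\theta\sum_{j=0}^k\beta^jx_{k-j}.
\]
Start at $x_0=100$ and $z_0=1000$. The first term of $m_{k+1}$ has sign $(-1)^k$ and magnitude at least $500\cdot2^k\theta$. As long as all $|x_i|\le100$, the second has magnitude at most $100(k+1)\theta$. By induction, $m_{k+1}$ has sign $(-1)^k$ and $x_k$ alternates between $100$ and $100-\eta$. Since $\nabla\Phi(x)=x$ and $\eta<1$, we get $X>99>30\epsilon$.

\end{document}
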